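# A Random-Staircase Algorithm for Global Run-to-Run Optimization of Analytic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Run-to-run optimization improves the input profiles of a dynamic plant using measurements from earlier batches. Its experimental cost normally grows as the profiles are discretized more finely. Directional Modifier Adaptation avoids this growth, but guarantees optimality only in a few directions. This paper shows that neither concession is necessary for repeatable plants with analytic dynamics and known analyticity bounds. The equations are otherwise unknown, and the states need not be measured. For an input-affine plant with $n_x$ states, $(\ln 1/\varepsilon)^{n_x+o(1)}$ batches determine the cost and constraints of every admissible input profile to within $\varepsilon$, and hence a globally near-optimal profile. This requires measurement errors below $\varepsilon^{C\ln\ln(1/\varepsilon)}$. The experiments are small random perturbations of one recipe, and they can all be kept feasible if that recipe has a known constraint margin. The exponent $n_x$ is optimal, even for adaptive schemes with exact measurements. With Gaussian noise of fixed variance and unrestricted experiments, $\varepsilon^{-2-o(1)}$ batches suffice for any number of states, and the exponent 2 is optimal. If analyticity is weakened to finite smoothness, exponentially many batches are needed. The bounds are asymptotic in $\varepsilon$ and count experiments, not computation.

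## 1 Introduction

A batch process is operated by choosing functions of time, such as feed rates and heating profiles. Because models are inaccurate, these profiles are improved from run to run using plant measurements. Every measurement costs a batch, so the number of batches is the main concern of Real-Time Optimization (RTO) for such processes.

Modifier Adaptation (MA) corrects a model with measured constraint values and gradients. Its fixed points satisfy the plant's first-order optimality conditions even if the model is structurally wrong (Marchetti et al., 2009). However, a profile discretized into $n_u$ variables requires about $n_u$ batches per gradient.

The existing remedies restrict what is learned about the plant. Chachuat et al. (2009) assume that the structure of the optimal profile is known, and Georgakis (2013) fits a response surface in a few basis coefficients. Costello et al. (2016) introduced Directional Modifier Adaptation (D-MA), which measures derivatives only in directions selected from the model's parametric sensitivities. Upon convergence, the plant is stationary in those directions. Singhal et al. (2018) update the directions on-line. Under general structural mismatch, the loss in the remaining directions is not controlled.

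For static problems, some dependence on $n_u$ is unavoidable even with convexity and exact measurements (see, e.g., Kerger, 2026). A dynamic plant has more structure, since all its input variables act through the same few states. This raises the question studied here: *how many batches are needed to optimize an unknown dynamic plant over all input profiles?*

Identification theory gives partial answers. Sontag (2002) proved that $2p+1$ generic experiments distinguish the behaviors of an analytic model with $p$ parameters. This assumes a correct model structure and exact data. Single-experiment results for analytic systems (Sussmann, 1979; see also Boullé et al., 2026) use an entire output trajectory, whereas a batch cost is one number. Learning bounds based on Chen–Fliess series (Hanson and Raginsky, 2024) control the average error over an input distribution, whereas optimization needs a uniform error bound.

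Let $L=\ln(1/\varepsilon)$, and let the plant have $n_x$ states and $n_w$ input channels. For the analytic plants of Definition 2.1, this paper establishes the following:

1. *Global optimality.* With measurement errors below $e^{-CL\ln L}$, a design of $O(L^{d}(\ln L)^{d+1})$ batches determines the cost and all constraints to within $\varepsilon$, for all input profiles. Here $d=n_x$ for input-affine plants and $d=n_x+n_w$ in general (Theorem 3.1).

2. *Feasible experiments.* If one recipe with a known constraint margin is available, none of these batches violates a constraint.

3. *Noise.* With Gaussian noise of fixed variance, $\varepsilon^{-2-o(1)}$ batches suffice, independently of $n_x$, if the experiments may violate constraints. A number polynomial in $1/\varepsilon$ suffices if they must stay close to the known recipe (Theorem 4.1 and Corollary 4.1).

4. *Sharpness.* Every scheme needs at least a constant times $L^{n_x}/\ln L$ batches on input-affine plants. With noise, the factor $\varepsilon^{-o(1)}$ cannot be replaced by a power of $L$. With finite smoothness, the number of batches is exponential in a power of $1/\varepsilon$ (Theorems 5.1–5.3).

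To our knowledge, no polylogarithmic bound of this kind was known for plants with unknown equations. The main step is an inequality showing that staircase inputs with $O(L^4)$ steps expose every mismatch of size $\varepsilon$. This holds even when such staircases are far too coarse to be near-optimal themselves.

Section 2 states the problem and derives a series expansion of the plant. Section 3 treats precise measurements and Section 4 noisy ones. Section 5 constructs plants that give the lower bounds, and Section 6 discusses the limitations.

## 2 Run-to-Run Optimization of Analytic Plants

### 2.1 The plant optimization problem

Time is scaled to $[0,1]$ and the inputs to $W=[-1,1]^{n_w}$. Let $\mathcal W$ be the set of all Borel functions $w:[0,1]\to W$. In every batch, the plant obeys

$$\dot x=f(x,w),\qquad x(0)=x_0\in\mathbb R^{n_x}. \tag{2.1}$$

Running costs and explicit time dependence can be included by adding states. The plant is *input-affine* if $f$ is affine in $w$.

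The cost $J_{\rm p}(w)$ has the form $h(x(1))$. There may be finitely many terminal constraints $h(x(1))\le0$ and path constraints $h(x(t))\le0$ for all $t\in[0,1]$, each with its own output function $h$. Let $G_{\rm p}(w)$ be the largest value of any constraint, over all times to which it applies. Define

$$J_{\rm p}^*(b):=\inf\{J_{\rm p}(w):\ w\in\mathcal W,\ G_{\rm p}(w)\le b\}. \tag{2.2}$$

The plant optimum is $J_{\rm p}^*(0)$. The cost and terminal constraints are measured at the end of the batch. The path constraints are measured at one chosen instant.

It is convenient to treat all outputs alike. For $t\in[0,1]$ and $v\in\mathcal W$, the *response* of $(f,x_0,h)$ is

$$y(t,v):=h(\xi(1)),\qquad \xi'(s)=t\,f(\xi(s),v(s)),\quad \xi(0)=x_0. \tag{2.3}$$

With $w^t(s):=w(ts)$, the input $w$ gives $h(x(t))=y(t,w^t)$. Conversely, $y(t,v)$ is measured by compressing $v$ onto $[0,t]$ and reading the output at time $t$. We call the pair $(t,v)$ an *experiment*. The relevant times are $\mathcal T=\{1\}$ for terminal outputs and $\mathcal T=[0,1]$ for path outputs.

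### 2.2 Analytic plants

Throughout, $|\cdot|$ is the maximum norm, and $X_r$ is the set of complex points at distance less than $r$ from a set $X$. Fix $M\ge2$ and $r\in(0,1]$.

**Definition 2.1** (Analytic Plant). *A real system $(f,x_0,h)$ belongs to the class $\mathcal A$ if its trajectories exist on $[0,1]$ for all $w\in\mathcal W$ and lie in a set $X$ such that:*

- *$f$ extends holomorphically to $X_r\times W_r$, with $|f|\le M$;*
- *$h$ extends holomorphically to $X_r$, with $|h|\le M$.*

*The subclass with at most $n_x$ states is $\mathcal A(n_x)$, and its input-affine part is $\mathcal A_{\rm aff}(n_x)$. A plant belongs to a class if each of its outputs does.*

The functions $f$ and $h$, the initial state and the set $X$ are unknown. No convexity, controllability or observability is assumed, and the batch need not be short.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$, $r$ and $n_w$ and may change between lines. Set

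$$\Lambda=\frac{2M}{r},\qquad \delta=\frac{r e^{-\Lambda}}{16(M+\Lambda)},\qquad \Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<\delta\}.$$

By Cauchy's estimate along complex lines, $f$ is $\Lambda$-Lipschitz on the polydisc of radius $r/2$ around any point of $X\times W$.

**Property 2.1** (Complex Perturbations). *On a bounded interval, let $a\ge0$ be piecewise constant with $\int a\le1$, and let $v$ be measurable with values in $W$. Let $\tilde a,\tilde v$ be complex-valued, with $\int|\tilde a-a|\le4\delta$ and $|\tilde v-v|\le4\delta$. Then the solution of $\xi'=\tilde a f(\xi,\tilde v)$ starting at $x_0$ exists on the whole interval and stays within $r/4$ of $X$.*

*Proof.* The solution $\bar\xi$ for $(a,v)$ is a time-changed plant trajectory, so it lies in $X$. While $e=|\xi-\bar\xi|$ is less than $r/2$,

$$e(s)\le4\delta M+4\delta\Lambda+\Lambda\int_0^s a\,e .$$

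Gronwall's inequality gives $e\le4\delta(M+\Lambda)e^{\Lambda}=r/4$, so the solution continues to the end. □

If $\tilde a$ and $\tilde v$ depend polynomially on a complex parameter, the standard theorem on parameter dependence shows that $\xi$ is holomorphic in it. In particular, for $v,v'\in\mathcal W$,

$$\lambda\mapsto y\big(t,v+\lambda(v'-v)\big)\ \text{ is holomorphic on }\Omega\text{ and bounded by }M. \tag{2.4}$$

### 2.3 A series expansion valid over the whole batch

Write $f(x,w)=\sum_\alpha w^\alpha f_\alpha(x)$ near $(x_0,0)$, with $\alpha\in\mathbb N_0^{n_w}$. For multi-indices, $|\alpha|$ is the sum of the entries. A *word* $\mathbf a=(\alpha_1,\dots,\alpha_j)$ has length $\ell(\mathbf a)=j$ and weight $\operatorname{wt}(\mathbf a)=j+\sum_i|\alpha_i|$. With $\mathcal L_\alpha=f_\alpha\cdot\nabla$, define

$$I_{\mathbf a}(v)=\int_{0<s_1<\dots<s_j<1}\prod_{i=1}^j v(s_i)^{\alpha_i}\,ds,\qquad c_{\mathbf a}=(\mathcal L_{\alpha_1}\cdots\mathcal L_{\alpha_j}h)(x_0).$$

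The empty word has $I=1$ and $c=h(x_0)$. The Chen–Fliess series built from these terms (Fliess, 1981) need not converge over a whole batch. We resum it by conformal mapping, a classical device that is used in a similar way by Barvinok (2016).

Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ is real and increasing on $(-1,1)$. Put $\rho=\chi^{-1}(1)\in(0,1)$.

**Property 2.2** (Resummation). *There are real numbers $\omega_{K,n}$ such that every bounded holomorphic function $\psi$ on $\Omega$, with Taylor coefficients $\psi_n$ at 0, satisfies*

$$\Big|\psi(1)-\sum_{n\le K}\omega_{K,n}\psi_n\Big|\le\frac{\rho^{K}}{1-\rho}\sup_\Omega|\psi|.$$

*Proof.* The Taylor coefficients of $\psi\circ\chi$ are bounded by $\sup|\psi|$. Truncate this series at order $K$ and evaluate it at $\rho$. Since $\chi(0)=0$, the result is a fixed linear combination of $\psi_0,\dots,\psi_K$. □

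**Property 2.3** (Uniform Expansion). *Every response in $\mathcal A$ satisfies $|y-y_K|\le C\rho^K$ on $[0,1]\times\mathcal W$, where*

$$y_K(t,v):=\sum_{\operatorname{wt}(\mathbf a)\le K}\omega_{K,\operatorname{wt}(\mathbf a)}\,c_{\mathbf a}\,t^{\ell(\mathbf a)}I_{\mathbf a}(v). \tag{2.5}$$

*Proof.* Consider

$$\xi_\lambda'=\lambda t\,f(\xi_\lambda,\lambda v),\qquad \xi_\lambda(0)=x_0,\qquad \psi(\lambda)=h(\xi_\lambda(1)). \tag{2.6}$$

Compare $\lambda\in\Omega$ with the nearest point of $[0,1]$. Property 2.1 shows that $\psi$ is holomorphic on $\Omega$ and bounded by $M$. Also, $\psi(1)=y(t,v)$.

For small $\lambda$ and any function $g$ holomorphic near $x_0$,

$$g(\xi_\lambda(s))=g(x_0)+\sum_\alpha\lambda^{1+|\alpha|}\,t\int_0^s v^\alpha\,(\mathcal L_\alpha g)(\xi_\lambda).$$

Iterating this identity $n+1$ times from $g=h$ leaves a remainder $O(\lambda^{n+1})$. Hence $\psi_n=\sum_{\operatorname{wt}(\mathbf a)=n}c_{\mathbf a}t^{\ell(\mathbf a)}I_{\mathbf a}(v)$. Now apply Property 2.2. □

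## 3 Optimization with Random Staircases

### 3.1 Basic idea

D-MA asks in which directions a model is likely to be wrong. Here we ask which experiments would expose *any* analytic model that is wrong anywhere. A model that passes such experiments can be optimized in place of the plant.

A *$B$-step staircase* $v_{\tau,u}$ takes the values $u_1,\dots,u_B\in W$ on consecutive intervals of lengths $\tau_1,\dots,\tau_B$. The vector $\tau$ lies in the simplex $\Delta_B=\{\tau\ge0:\sum\tau_i=1\}$.

---

**Algorithm: Random-Staircase Optimization**

**Initialize.** Choose a plant class, a recipe $\bar w\in\mathcal W$, an amplitude $\kappa_0\in(0,1]$, an accuracy $\varepsilon$ and a constraint level $b$. Take $B$, $N$ and $\eta$ from Theorem 3.1.

1. For $\mathcal T=\{1\}$, and again for $\mathcal T=[0,1]$ if there are path constraints, run $N$ independent batches as follows. Draw $(t,\tau,u)$ uniformly from $\mathcal T\times\Delta_B\times W^B$ and $\kappa$ uniformly from $[0,\kappa_0]$. Perform the experiment

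$$\big(t,\ (1-\kappa)\bar w^t+\kappa\,v_{\tau,u}\big), \tag{3.1}$$

and follow $\bar w$ after time $t$.

2. For each output, select any member of the class whose response matches that output's $N$ measurements to within $\eta$. Let $\hat J$ and $\hat G$ be the resulting cost and constraint functions.

3. Return an input $\hat w$ that minimizes $\hat J$, to within $\varepsilon$, subject to $\hat G\le b+\varepsilon$.

---

The analysis has three steps. A mismatch at any input is visible at some staircase. It is then visible, at a smaller scale, in most random experiments. Finally, one short list of experiments works for all pairs of plants at once.

### 3.2 Staircases expose every mismatch

**Proposition 3.1** (Staircase Inequality). *Let $p$ be a real linear combination of integrals $I_{\mathbf a}$ with $\ell(\mathbf a)\le K$, where $K\ge1$, and let $B=16K^4$. Then*

$$\sup_{v\in\mathcal W}|p(v)|\le2\max_{\tau\in\Delta_B,\;u\in W^B}|p(v_{\tau,u})|. \tag{3.2}$$

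*Proof.* Fix $v\in\mathcal W$. Draw $S_1,\dots,S_m$ independently and uniformly from $[0,1]$. Let $Q$ be the nondecreasing step function that equals the $i$th smallest of these points on $((i-1)/m,i/m]$. Then $v\circ Q$ is an $m$-step staircase.

For a word $\mathbf a$ of length $j\ge1$, define the symmetric kernel

$$H(s_1,\dots,s_j)=\frac1{j!}\prod_{i=1}^jv(s_{(i)})^{\alpha_i},$$

where $s_{(1)}\le\dots\le s_{(j)}$ are the sorted arguments. Then $I_{\mathbf a}(v)=\int_{[0,1]^j}H$. Since $Q$ preserves order,

$$I_{\mathbf a}(v\circ Q)=\int_{[0,1]^j}H\big(Q(s_1),\dots,Q(s_j)\big)\,ds=\frac1{m^j}\sum_{i_1,\dots,i_j=1}^mH(S_{i_1},\dots,S_{i_j}).$$

Group the index tuples by the partition $\pi$ of $\{1,\dots,j\}$ that records which indices coincide. The expectation $H_\pi$ of a term depends only on $\pi$. If $\pi$ has $|\pi|$ blocks, we obtain

$$\mathbb E\,I_{\mathbf a}(v\circ Q)=\sum_\pi H_\pi\,m^{-(j-|\pi|)}\prod_{i=1}^{|\pi|-1}\Big(1-\frac im\Big).$$

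This is a polynomial in $1/m$ of degree less than $j$. At $1/m=0$ only the partition into singletons contributes, and it gives $I_{\mathbf a}(v)$. By linearity, there is a polynomial $P$ of degree at most $K$ with

$$P(0)=p(v),\qquad P(1/m)=\mathbb E\,p(v\circ Q)\quad\text{for all }m\ge1.$$

Let $p_B$ be the maximum in (3.2). Then $|P(1/m)|\le p_B$ for every $m\le B$.

Put $A=4K^2$, so that $B=A^2$, and let $\|P\|$ be the maximum of $|P|$ on $[0,1/A]$. Every point of this interval is within $1/A^2$ of a node $1/m$ with $A\le m\le B$. Markov's polynomial inequality gives $\|P'\|\le2K^2A\|P\|$. Therefore

$$\|P\|\le p_B+\frac{2K^2}{A}\|P\|=p_B+\tfrac12\|P\|,$$

and $|p(v)|=|P(0)|\le2p_B$. □

Extrapolation in the reciprocal sample size goes back to the jackknife (Quenouille, 1956). Watson (2024) applies it to randomized product formulas in quantum simulation. Chen et al. (2024) use Markov's inequality at the nodes $1/m$ to study random matrices.

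Proposition 3.1 does not say that short staircases are near-optimal. For example, with the cost $\int_0^1(w-t)^2dt$, every $n$-step staircase loses at least $1/(12n^2)$. An $\varepsilon$-optimal staircase therefore needs $(12\varepsilon)^{-1/2}$ steps, and one finite-difference gradient on that grid needs as many batches. For small $\varepsilon$, this exceeds the cost of the entire algorithm.

### 3.3 Most random experiments expose it too

The next lemma is a form of the classical Cartan minimum-modulus estimate.

**Lemma 3.1.** *Let $\psi$ be holomorphic on $\Omega$ with $|\psi|\le1$. Suppose that $\max(|\psi(0)|,|\psi(1)|)\ge e^{-A}$, where $A\ge1$. For every $\theta\in(0,1/2]$, we have $|\psi|\ge\theta^{CA}$ on $[0,1]$ outside a set of length at most $\theta$.*

*Proof.* By the symmetry $\lambda\mapsto1-\lambda$, assume that $|\psi(0)|\ge e^{-A}$. Let $g=\psi\circ\chi$ and $R=(1+\rho)/2$. By Jensen's formula, $g$ has $\nu\le CA$ zeros $z_1,\dots,z_\nu$ in $|z|<R$. Write

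$$g(z)=g_1(z)\prod_{i=1}^\nu\frac{R(z-z_i)}{R^2-\bar z_iz}.$$

In this disc, $g_1$ has no zeros, $|g_1|\le1$ by the maximum principle, and $|g_1(0)|\ge e^{-A}$. Harnack's inequality for $-\ln|g_1|$ gives $|g_1|\ge e^{-CA}$ on $[0,\rho]$. Each factor in the product has modulus at least $|z-z_i|/2$.

If $\nu=0$, we are done. Otherwise,

$$\prod_i|z-z_i|^{-1/(2\nu)}\le\frac1\nu\sum_i|z-z_i|^{-1/2},$$

and the right side has integral at most 3 over $[0,\rho]$. Hence, for $\zeta\in(0,1)$, we have $\prod_i|z-z_i|\ge\zeta^{2\nu}$ outside a subset of $[0,\rho]$ of length at most $3\zeta$. Its image under $\chi$ has length at most $C\zeta$. Take $\zeta=c\theta$. Outside the exceptional set, $|g|\ge e^{-CA}(\zeta^2/2)^\nu\ge\theta^{CA}$. □

**Proposition 3.2** (Random Detection). *Let $\varepsilon$ be sufficiently small, and set*

$$K=\Big\lceil\frac{2L}{\ln(1/\rho)}\Big\rceil,\qquad B=16K^4,\qquad \eta=\exp\big(-C_1L\,\ln L\,\ln(4/\kappa_0)\big), \tag{3.3}$$

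*where $C_1=C_1(M,r,n_w)$ is sufficiently large. Let $F$ be the difference of two responses in $\mathcal A$, with $\sup_{\mathcal T\times\mathcal W}|F|>\varepsilon$. Then $|F|\ge8\eta$ at the random experiment (3.1), with probability at least $9/16$.*

*Proof.* **One staircase.** By Property 2.3, $F$ is within $C\varepsilon^2\le\varepsilon/8$ of the difference $F_K$ of the two truncations. So $|F_K|>7\varepsilon/8$ at some $(t,v)$. Proposition 3.1, applied at this $t$, gives a staircase at which $|F_K|\ge7\varepsilon/16$.

Regard $F(t,v_{\tau,u})$ as a function of $q=(t,\tau,u)$ in the convex body $\mathcal C=\mathcal T\times\Delta_B\times W^B$. We have found $q_0\in\mathcal C$ with $|F(q_0)|\ge\varepsilon/4$. The dimension $n$ of $\mathcal C$ is at most $CL^4$.

**Most staircases.** The response at $q$ is obtained by solving $\xi'=t\tau_if(\xi,u_i)$ on $[i-1,i]$, for $i=1,\dots,B$. Fix $q_1\in\mathcal C$ and let $q(\lambda)=q_0+\lambda(q_1-q_0)$. Moving $\lambda\in\Omega$ to the nearest point of $[0,1]$ changes each $u_i$ by at most $2\delta$. It changes the vector $(t\tau_i)_i$ by at most $2\delta(1+\delta)+\delta\le4\delta$ in the $\ell^1$ norm. By Property 2.1, $F(q(\lambda))/(2M)$ is holomorphic on $\Omega$ and bounded by 1, whatever the value of $B$.

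We now integrate along rays from $q_0$, following Brudnyi and Ganzburg (1973). A uniform point of $\mathcal C$ can be written as $q(\lambda)$, where $q_1$ is the far end of its ray. Given $q_1$, the variable $\lambda$ has density $n\lambda^{n-1}\le n$ on $[0,1]$. Apply Lemma 3.1 with $A=\ln(8M/\varepsilon)$ and $\theta=1/(4n)$. With probability at least $3/4$,

$$|F(t,v_{\tau,u})|\ge2Me^{-A_1},\qquad A_1=CL\ln L. \tag{3.4}$$

**Most amplitudes.** Fix a staircase satisfying (3.4). By (2.4), Lemma 3.1 applies to

$$\kappa\mapsto\frac1{2M}F\big(t,(1-\kappa)\bar w^t+\kappa v_{\tau,u}\big),$$

whose modulus at $\kappa=1$ is at least $e^{-A_1}$. Take $\theta=\kappa_0/4$. For at least three quarters of the values $\kappa\in[0,\kappa_0]$, we get $|F|\ge2M(\kappa_0/4)^{CA_1}\ge8\eta$. □

### 3.4 Global optimality for the plant

We use two published results on the Vapnik–Chervonenkis (VC) dimension.

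- *Goldberg and Jerrum (1995).* Consider a family of sets indexed by $k$ real parameters. If membership is a fixed Boolean combination of $s$ polynomial inequalities, of degree at most $D$ in the parameters and the point, then the VC dimension is at most $2k\log_2(8eDs)$.
- *Blumer et al. (1989).* For such a family, with VC dimension $V$, take $C(V+\ln(2/\beta))$ independent samples from any distribution, where $C$ is an absolute constant. With probability at least $1-\beta$, they meet every set of the family whose probability exceeds $1/2$.

Their use below follows the idea of a universal test set, as in Heintz and Schnorr (1980).

**Theorem 3.1** (Global Optimality from Polylogarithmically Many Batches). *Take the class $\mathcal A_{\rm aff}(n_x)$ with $d=n_x$, or the class $\mathcal A(n_x)$ with $d=n_x+n_w$. There are $C_2,\varepsilon_0>0$, depending only on $n_x,n_w,M,r,\kappa_0$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $\beta\in(0,1)$, take $B$ and $\eta$ from (3.3), and let*

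$$N\ge C_2\big(L^d(\ln L)^{d+1}+\ln(1/\beta)\big). \tag{3.5}$$

*For any recipe $\bar w$, with probability at least $1-\beta$ over the design, statements (a) and (b) hold simultaneously for all plants in the class, all measurement errors of size at most $\eta$, and all choices in Step 2.*

*(a) For every $w\in\mathcal W$, $|\hat J(w)-J_{\rm p}(w)|\le\varepsilon$ and $|\hat G(w)-G_{\rm p}(w)|\le\varepsilon$.*

*(b) If Problem (2.2) is feasible at level $b$, then Step 3 is feasible, and*

$$G_{\rm p}(\hat w)\le b+2\varepsilon,\qquad J_{\rm p}(\hat w)\le J_{\rm p}^*(b)+3\varepsilon. \tag{3.6}$$

*Moreover, for every draw of the design:*

*(c) If $G_{\rm p}(\bar w)\le-\mu<0$ and $\kappa_0\le\mu\delta/M$, no experiment violates a constraint at any time.*

*Proof.* Choose $K'=O(L\ln L)$ so that the error in Property 2.3 is at most $\eta$. Systems with fewer than $n_x$ states can be padded with constant states.

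Each coefficient $c_{\mathbf a}$ with $\operatorname{wt}(\mathbf a)\le K'$ is a fixed polynomial, of degree at most $K'+1$, in the following quantities: the derivatives at $x_0$, of order at most $K'$, of $h$ and of the $f_\alpha$ with $|\alpha|\le K'$. There are $O(K'^{\,n_x+n_w})$ such quantities. For input-affine systems, $f_\alpha=0$ when $|\alpha|\ge2$, so there are only $O(K'^{\,n_x})$.

Represent an experiment by the finite vector $(t^{\ell(\mathbf a)}I_{\mathbf a}(v))_{\operatorname{wt}(\mathbf a)\le K'}$. For two systems in the class, let $F_{K'}$ be the difference of their truncations (2.5). The set

$$\{|F_{K'}|\ge6\eta\} \tag{3.7}$$

is defined by two polynomial inequalities of degree at most $K'+2$, with $O(K'^{\,d})$ parameters. These sets thus belong to a family of VC dimension

$$O(K'^{\,d}\ln K')=O\big(L^d(\ln L)^{d+1}\big).$$

By (3.5), with probability at least $1-\beta$, each of the two designs in Step 1 meets every set (3.7) whose probability under that design's distribution exceeds $1/2$. Assume that this event occurs.

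(a) Step 2 has a solution, namely the plant. Let $F$ be the difference between a plant response and its fitted response. Then $|F|\le2\eta$ at all $N$ experiments, and $|F-F_{K'}|\le2\eta$ everywhere.

Suppose that $\sup_{\mathcal T\times\mathcal W}|F|>\varepsilon$. By Proposition 3.2, the set (3.7) has probability at least $9/16$, so it contains one of the experiments. At that experiment $|F|\ge4\eta$, a contradiction. Every output is therefore fitted to within $\varepsilon$, which gives (a).

(b) Every $w$ with $G_{\rm p}(w)\le b$ is feasible in Step 3. Hence

$$J_{\rm p}(\hat w)\le\hat J(\hat w)+\varepsilon\le\hat J(w)+2\varepsilon\le J_{\rm p}(w)+3\varepsilon.$$

Also, $G_{\rm p}(\hat w)\le\hat G(\hat w)+\varepsilon\le b+2\varepsilon$.

(c) Every applied input has the form $\bar w+\kappa(w-\bar w)$ with $w\in\mathcal W$ and $\kappa\le\kappa_0$. By (2.4) and Cauchy's estimate, each constraint value is $(M/\delta)$-Lipschitz in $\kappa$. It is therefore at most $-\mu+M\kappa_0/\delta\le0$. □

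The choice $b=0$ compares $\hat w$ with the global plant optimum and allows a violation of $2\varepsilon$. The choice $b=-2\varepsilon$ gives exact feasibility and compares $\hat w$ with the best input having that back-off. The number of batches does not depend on the number of constraints.

The same batches also determine the derivatives that MA estimates, in every admissible direction and at every operating point.

**Corollary 3.1** (All Directional Derivatives). *On the event of Theorem 3.1, for all $w,w'\in\mathcal W$,*

$$\Big|\frac{d}{d\lambda}(\hat J-J_{\rm p})\big(w+\lambda(w'-w)\big)\Big|_{\lambda=0}\Big|\le C\varepsilon L^3.$$

*The same bound holds for each constraint output.*

*Proof.* The function of $\lambda$ is bounded by $\varepsilon$ on $[0,1]$ and by $2M$ on $\Omega$. Its $n$th Chebyshev coefficient on $[0,1]$ is therefore at most $\min(2\varepsilon,Ce^{-cn})$ in modulus. The derivative of the $n$th Chebyshev polynomial for this interval is bounded by $2n^2$. Summing over $n$ proves the claim. □

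## 4 Noisy Measurements

Reaching the precision $\eta$ by averaging noisy batches would take more than polynomially many repetitions. This section uses more distinct experiments and a linear estimator instead. It needs neither a bound on $n_x$ nor a fit of the dynamics.

### 4.1 A small linear space that approximates all plants

**Proposition 4.1.** *Fix $\gamma>0$. For all sufficiently small $\varepsilon$, depending only on $\gamma,M,r,n_w$, there is a linear space $V$ of bounded functions on $[0,1]\times\mathcal W$ with $\dim V\le\varepsilon^{-\gamma}$ such that every response in $\mathcal A$ is uniformly within $\varepsilon^2$ of an element of $V$.*

*Proof.* We introduce a parameter $z$ that scales the effect of the time ordering within short blocks of the batch.

**A deformation of the plant.** Let $R\ge2$ and $m=\lceil64\Lambda Me^{2\Lambda}R^2/r\rceil$. Divide $[0,1]$ into $m$ equal blocks $E_1,\dots,E_m$. Fix $(t,v)$. For $\lambda\in\Omega$ and $|z|\le R$, put $g(x,s)=\lambda t f(x,\lambda v(s))$. Let $\zeta$ solve $\zeta'=z\,g(\zeta,s)$ on $E_i$, starting from $x$, and define

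$$\Phi_i(x)=\zeta(i/m)+(1-z)\int_{E_i}g(x,s)\,ds,\qquad \Psi(\lambda,z)=h\big(\Phi_m\circ\dots\circ\Phi_1(x_0)\big).$$

For $z=1$, these maps follow the trajectory $\xi_\lambda$ of (2.6). In particular, $\Psi(1,1)=y(t,v)$.

We check that $\Psi$ is defined. Within distance $r/4$ of $\xi_\lambda((i-1)/m)$, the function $g$ is bounded by $2M$ and is $2\Lambda$-Lipschitz in $x$. If $x$ is within $r/8$ of that point, then $\zeta$ stays in this region, because $|\zeta-x|\le2MR/m<r/8$. Moreover,

$$\Big|\Phi_i(x)-x-\int_{E_i}g(x,s)\,ds\Big|=\Big|z\int_{E_i}\big(g(\zeta,s)-g(x,s)\big)ds\Big|\le\frac{4\Lambda MR^2}{m^2}.$$

The same estimate holds for $z=1$. The distance $e_i$ between $\Phi_i\circ\dots\circ\Phi_1(x_0)$ and $\xi_\lambda(i/m)$ thus satisfies

$$e_0=0,\qquad e_i\le(1+2\Lambda/m)\,e_{i-1}+8\Lambda MR^2/m^2.$$

By induction, $e_i\le8\Lambda Me^{2\Lambda}R^2/m\le r/8$. Hence $\Psi$ is holomorphic and bounded by $M$ on $\Omega\times\{|z|<R\}$.

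**Truncation.** Write $\Psi=\sum_j\Psi_j(\lambda)z^j$, so that $|\Psi_j|\le MR^{-j}$. Set

$$k=\lceil3L/\ln R\rceil,\qquad K=\lceil3L/\ln(1/\rho)\rceil.$$

The function $\sum_{j\le k}\Psi_j$ is bounded by $2M$ on $\Omega$, and its value at 1 is within $M\varepsilon^3$ of $y(t,v)$. Apply Property 2.2 to it. This approximates $y(t,v)$, with error $C\varepsilon^3\le\varepsilon^2$, by a fixed linear combination of the coefficients of $\lambda^nz^j$ in $\Psi$ with $n\le K$ and $j\le k$.

**The form of the coefficients.** Let $I^i_{\mathbf a}(v)$ be the iterated integral over $E_i$, and let $\mathcal L_{\mathbf a}=\mathcal L_{\alpha_1}\cdots\mathcal L_{\alpha_j}$. The expansion used in Property 2.3 gives the following Taylor series in $\lambda$:

$$\Phi_i(x)=x+\sum_\alpha\lambda^{1+|\alpha|}\,t\,I^i_\alpha f_\alpha(x)+\sum_{\ell(\mathbf a)\ge2}\lambda^{\operatorname{wt}(\mathbf a)}(tz)^{\ell(\mathbf a)}I^i_{\mathbf a}\,(\mathcal L_{\mathbf a}\mathrm{id})(x).$$

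Words of length one carry no factor $z$. Compose these series. The coefficient of $\lambda^nz^j$ in $\Psi$ is a finite linear combination of products of a power of $t$ and block integrals. In each product, the total weight is $n$, and the words of length at least two have total length $j$. Only the coefficients of this combination depend on the plant.

A product of iterated integrals over the same block is the sum of the integrals of all interleavings of their words. This preserves total length and total weight. We may therefore merge the long words in each block, and take $V$ to be the span of

$$t^l\ \prod_{i,\alpha}(I^i_\alpha)^{n_{i,\alpha}}\ \prod_{i=1}^mI^i_{\mathbf a_i},$$

where

$$l\le K,\qquad\sum_{i,\alpha}n_{i,\alpha}(1+|\alpha|)\le K,\qquad\sum_i\ell(\mathbf a_i)\le k,\qquad\sum_i\operatorname{wt}(\mathbf a_i)\le K.$$

**Counting.** For $\theta\in(0,1)$, let $Z=\sum_\alpha\theta^{1+|\alpha|}<\infty$. The number of arrays $(n_{i,\alpha})$ is at most

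$$\theta^{-K}\prod_\alpha(1-\theta^{1+|\alpha|})^{-m},$$

and the product converges. A tuple $(\mathbf a_1,\dots,\mathbf a_m)$ is determined by its lengths and its concatenation. The number of tuples is thus at most $(k+1)^m\theta^{-K}(1+Z)^k$. Therefore

$$\dim V\le C(\theta,m)\,(K+1)(k+1)^m\;\theta^{-2K}\,(1+Z)^k.$$

First choose $\theta$ so that $6\ln(1/\theta)/\ln(1/\rho)\le\gamma/3$. Then choose $R$ so that $3\ln(1+Z)/\ln R\le\gamma/3$. This fixes $m$ independently of $\varepsilon$. The last two factors together are $O(\varepsilon^{-2\gamma/3})$, and the others are polynomial in $L$. □

### 4.2 A linear algorithm

Let $\mathcal Q\subset[0,1]\times\mathcal W$ be any nonempty set of permitted experiments. Each batch measures $n_y$ outputs. The errors are zero-mean Gaussian, have variance at most $\sigma^2$, and are independent between batches. The design below is an approximate Fekete set, also called a barycentric spanner (Awerbuch and Kleinberg, 2008).

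---

**Algorithm: Interpolation from Privileged Experiments**

**Initialize.** Take $V$ from Proposition 4.1 with $\gamma/4$ in place of $\gamma$. Let $\varphi_1,\dots,\varphi_D$ be a basis of its restriction to $\mathcal Q$.

1. Choose $q_1,\dots,q_D\in\mathcal Q$ so that $|\det(\varphi_j(q_i))|$ is at least half its supremum. Let $l_1,\dots,l_D$ be the basis satisfying $l_i(q_j)=1$ if $i=j$ and $0$ otherwise.

2. Run each experiment $1+\lfloor32\sigma^2D^2\varepsilon^{-2}\ln(2Dn_y/\beta)\rfloor$ times.

3. For each output, return $\hat y=\sum_i\bar y_i\,l_i$, where $\bar y_i$ is the average measurement at $q_i$.

---

**Theorem 4.1** (Uniform Estimation under Noise). *Fix $\gamma\in(0,1]$. Let $\varepsilon$ be sufficiently small, depending only on $\gamma,M,r,n_w$, and let $\beta\in(0,1)$. The algorithm uses at most*

$$\varepsilon^{-\gamma}\Big(1+\frac{\sigma^2}{\varepsilon^2}\ln\frac{2n_y}{\beta}\Big) \tag{4.1}$$

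*batches. For every plant in $\mathcal A$, with probability at least $1-\beta$, all outputs satisfy $\sup_{\mathcal Q}|\hat y-y|\le\varepsilon$.*

*Proof.* The supremum in Step 1 is finite and positive, because the basis functions are bounded and linearly independent. Cramer's rule gives $|l_i|\le2$ on $\mathcal Q$. Interpolation reproduces $V$, so

$$\sup_{\mathcal Q}|\hat y-y|\le(1+2D)\varepsilon^2+2D\max_i|\bar y_i-y(q_i)|.$$

Since $D\le\varepsilon^{-\gamma/4}$, the first term is at most $\varepsilon/2$. By the Gaussian tail bound and a union bound, all $Dn_y$ averages have error at most $\varepsilon/(4D)$ with probability at least $1-\beta$. The number of batches is at most $D+32\sigma^2D^3\varepsilon^{-2}\ln(2Dn_y/\beta)$, which is bounded by (4.1) for small $\varepsilon$. □

**Corollary 4.1** (Global Optimality under Noise). *Let the plant belong to $\mathcal A$, let (2.2) be feasible at level $b$, and let $\varepsilon$ be sufficiently small. An input satisfying (3.6) can be found with probability at least $1-2\beta$ in either of two ways:*

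*(a) with at most twice the number of batches in (4.1), if all inputs in $\mathcal W$ may be applied;*

*(b) with at most $\varepsilon^{-C_3}(1+\sigma^2\ln(2n_y/\beta))$ batches, using only inputs $\bar w+\kappa(w-\bar w)$ with $w\in\mathcal W$ and $0\le\kappa\le\kappa_0$. Here $C_3$ depends only on $M,r,n_w,\kappa_0$.*

*The experiments in (b) are feasible under the hypothesis of Theorem 3.1(c).*

*Proof.* For (a), apply Theorem 4.1 to $\mathcal Q=\mathcal T\times\mathcal W$ for both choices of $\mathcal T$. Then argue as in Theorem 3.1(b).

For (b), apply it with an accuracy $\varepsilon'$ to

$$\mathcal Q=\{(t,(1-\kappa)\bar w^t+\kappa v):\ t\in\mathcal T,\ v\in\mathcal W,\ 0\le\kappa\le\kappa_0\}.$$

For each output, choose a response in $\mathcal A$ that is within $\varepsilon'$ of $\hat y$ on $\mathcal Q$. Its difference $F$ from the plant response satisfies $|F|\le2\varepsilon'$ on $\mathcal Q$.

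Suppose that $|F(t,v)|>\varepsilon$ for some $(t,v)\in\mathcal T\times\mathcal W$. Then (2.4) and Lemma 3.1, with $A=\ln(2M/\varepsilon)$ and $\theta=\kappa_0/4$, give a point of $\mathcal Q$ at which $|F|\ge\varepsilon^{C'}$, where $C'=C\ln(4/\kappa_0)$. The choice $\varepsilon'=\varepsilon^{C'}/3$ excludes this. Conclude as in (a). □

## 5 Worst-Case Studies

The plants in this section have no constraints other than $w\in\mathcal W$, and only their terminal cost is measured. They use one input channel, denoted by $w$, and start from $x_0=0$.

A *scheme* runs at most $N$ batches and then returns an input. It may be adaptive and randomized, and it may apply any input in $\mathcal W$. It *solves* a class if, for every plant in the class, it returns an $\varepsilon$-optimal input with probability at least $2/3$.

We use a standard consequence of Pinsker's inequality. Let $P_1,\dots,P_D$ be the laws of the data under $D$ equally likely hypotheses, and let $P_0$ be any reference law. The probability of identifying the hypothesis is at most

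$$\frac1D+\Big(\frac1{2D}\sum_{j=1}^D\mathrm{KL}(P_0\|P_j)\Big)^{1/2}. \tag{5.1}$$

We also use the Fejér kernel $k(s)=(\sin\pi s/\pi s)^2$. It satisfies $\int_{\mathbb R}k=1$, $\sum_{j\in\mathbb Z}k(s-j)=1$ and $|k(s)|\le e^{2\pi|\operatorname{Im}s|}$.

### 5.1 Exact measurements

**Theorem 5.1** (The Exponent $n_x$ Is Optimal). *For sufficiently small $\varepsilon$, every scheme that solves $\mathcal A_{\rm aff}(n_x)$ from exact measurements has $N\ge c(n_x)\,L^{n_x}/\ln L$.*

*Proof.* Take $\dot x_1=w$ and $\dot x_{i+1}=x_i$, with $X=[-1,1]^{n_x}$. This system is controllable, so its terminal states include a cube $[-a,a]^{n_x}$ with $a=a(n_x)>0$. Let $K=\lfloor L/(8n_x)\rfloor$. For $j\in\mathbb Z^{n_x}$ with $|j|\le aK$, put $k_j(x)=\prod_ik(Kx_i-j_i)$. The number $D$ of these functions is of order $L^{n_x}$. At real points, they are nonnegative and their sum is at most 1.

Draw an index $j^*$ uniformly, and let $\xi\in\mathbb R^D$ be standard Gaussian. With $e_{j^*}$ the corresponding unit vector, set

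$$A=8\sqrt{2\ln(20D)},\qquad\vartheta=\xi+Ae_{j^*},\qquad h=-\frac{8\varepsilon}{A}\sum_j\vartheta_jk_j.$$

With probability at least $0.9$, we have $|\xi|\le A/8$. On this event, $|h|\le9\varepsilon De^{2\pi Kn_x}\le2$ on $X_r$ for small $\varepsilon$, so the plant is in the class.

On the same event, the terminal state $j^*/K$ has cost at most $-7\varepsilon$, whereas $h\ge-\varepsilon-8\varepsilon k_{j^*}$ everywhere. An $\varepsilon$-optimal input thus has $k_{j^*}(x(1))\ge5/8$, which identifies $j^*$. Hence the scheme identifies $j^*$ with probability at least $0.6$.

We now use the adaptive-sensing argument of Arias-Castro et al. (2013). Each batch reveals a linear functional of $\vartheta$. Orthonormalize these functionals in order, obtaining vectors $a_1,\dots,a_N$, with $a_i=0$ for a redundant measurement. Let $P_0$ be the law of the data when $\vartheta=\xi$. Given the past, a nonredundant observation $a_i^T\vartheta$ has law $\mathcal N(0,1)$ under $P_0$, and law $\mathcal N(Aa_{i,j},1)$ when $j^*=j$. The chain rule gives

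$$\sum_j\mathrm{KL}(P_0\|P_j)=\frac{A^2}2\,\mathbb E_0\sum_{i,j}a_{i,j}^2\le\frac{A^2N}2.$$

By (5.1), $N\ge cD/A^2$. □

Together, Theorems 3.1 and 5.1 show that the worst-case number of batches for input-affine plants, with exact measurements, is $L^{n_x+o(1)}$. Adaptivity can improve on the random design by at most a power of $\ln L$.

### 5.2 Noisy measurements

**Theorem 5.2** (The Overhead under Noise). *For sufficiently small $\varepsilon$, every scheme that solves $\mathcal A_{\rm aff}(2)$ under independent $\mathcal N(0,\sigma^2)$ noise has $N\ge c\,\sigma^2\varepsilon^{-2}e^{c\sqrt L}$.*

*Proof.* Let $n=\lfloor c_0\sqrt L\rfloor$, with $c_0$ a small constant. By Hoeffding's inequality and greedy selection, there is a set $\Theta\subset\{\pm1\}^n$ of size at least $e^{n/8}/2$ whose distinct members satisfy $|\vartheta^T\vartheta'|\le n/2$. For $\vartheta\in\Theta$, put

$$a_\vartheta(t)=50\sum_{j=1}^n\vartheta_j\,k\big(50(nt-j+\tfrac12)\big),\qquad E=50n\,e^{100\pi n},$$

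and consider

$$\dot x_1=1,\qquad\dot x_2=a_\vartheta(x_1)\,w/E,\qquad h=-2\varepsilon\,(Ex_2/0.98)^n.$$

Take $X=[0,1]\times[-1,1]$. On $X_r$, we have $|a_\vartheta|\le E$ and $|h|\le\varepsilon e^{Cn^2}\le2$. So the plant is in the class.

Its cost is $-2\varepsilon(m_\vartheta/0.98)^n$, where

$$m_\vartheta(w)=\frac1n\sum_j\vartheta_jz_j(w),\qquad z_j(w)=50n\int_0^1k\big(50(nt-j+\tfrac12)\big)\,w(t)\,dt\in[-1,1].$$

Since $\int_{|s|>25}k<0.01$, the equal-step staircase with levels $\vartheta_j$ gives $m_\vartheta\ge0.98$. The optimal cost is therefore at most $-2\varepsilon$.

For distinct $\vartheta,\vartheta'\in\Theta$, we have $\|\vartheta\pm\vartheta'\|_1\le3n/2$, so $|m_\vartheta|+|m_{\vartheta'}|\le3/2$. Thus each input has $|m_\vartheta|>3/4$ for at most one $\vartheta$. An $\varepsilon$-optimal input has $|m_\vartheta|\ge0.98\cdot2^{-1/n}>3/4$, and so identifies $\vartheta$.

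Let $P_0$ be the law of the data for a plant with zero cost. Then

$$\frac1{|\Theta|}\sum_\vartheta\mathrm{KL}(P_0\|P_\vartheta)\le\frac{2N\varepsilon^2}{\sigma^2}\,0.98^{-2n}\Big(\frac1{|\Theta|}+(3/4)^{2n}\Big)\le\frac{CN\varepsilon^2}{\sigma^2}\,e^{-0.08n}.$$

The claim follows from (5.1). □

### 5.3 Plants of finite smoothness

**Theorem 5.3** (Finite Smoothness Is Not Enough). *For each integer $s\ge1$, there is $C_s$ with the following property. Consider the input-affine plants with three states whose trajectories lie in $[-5,5]^3$ and whose functions $f$ and $h$ have derivatives up to order $s$ bounded there by $C_s$. For $\varepsilon\le1$, every scheme that solves this class, even from exact measurements, has*

$$N+1\ge\tfrac23\,2^n,\qquad n=\big\lfloor\varepsilon^{-1/(s(2s+1))}\big\rfloor.$$

*Proof.* Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with derivatives of orders $0$ to $s$ bounded by 1. Fix also a smooth function $\psi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\psi(0)=1$. For $\vartheta\in\{\pm1\}^n$, let

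$$p_\vartheta(t)=n^{-s}\sum_{j=1}^n\vartheta_j\varphi(nt-j+1),\qquad\varrho=n^{-2s-1}\int\varphi^2,$$

and consider

$$\dot x_1=1,\qquad\dot x_2=w,\qquad\dot x_3=(x_2-p_\vartheta(x_1))^2,\qquad h=-2\varepsilon\,\psi(x_3/\varrho).$$

The derivative bounds hold because $\varepsilon\varrho^{-s}$ is bounded. The admissible input $w=p_\vartheta'$ has cost $-2\varepsilon$.

The cost is zero unless $\|x_2-p_\vartheta\|_{L^2}<\sqrt\varrho$. Distinct functions $p_\vartheta$ are at least $2\sqrt\varrho$ apart, so each input has nonzero cost for at most one $\vartheta$.

Fix the scheme's random choices, and consider the $N$ experiments and the final input that it produces when all measurements are zero. It can succeed only if one of these $N+1$ inputs has nonzero cost. For uniform $\vartheta$, this has probability at most $(N+1)/2^n$. □

## 6 Conclusions

The experimental cost of MA on a dynamic process grows with the number of discretized inputs, and D-MA reduces it by settling for directional optimality. For analytic plants, this trade-off is not intrinsic. With sufficiently precise measurements, polylogarithmically many small perturbations of one recipe determine the whole optimization problem. For input-affine plants, the optimal exponent is the number of states. With noise and unrestricted experiments, global optimization has the same leading power $\varepsilon^{-2}$ as measuring the cost of a single recipe.

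These results concern the information that batches contain. The constants in the proofs grow very quickly with $M/r$, and no efficient method is given for the fitting, design or global optimization steps. The plant must repeat exactly from run to run, apart from measurement error. Extrapolation from small perturbations relies on analyticity, and Theorem 5.3 shows that finite smoothness cannot replace it.

Two questions remain open. The first is whether Theorem 3.1 holds with measurement errors that are only polynomially small in $\varepsilon$. The second is the exact exponent for plants that are not input-affine, which lies between $n_x$ and $n_x+n_w$.
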